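# A Sharp Delay-Mismatch Threshold for Probability Control of Large Scale Manufacturing Systems

Claude

*Autonomous unpublished manuscript*

*Abstract* – **We study closed manufacturing networks in which stochastic actuators move single units of material and a compensator predicts the transportation delay. Let $K$ be the gain of the probability law, $\Delta$ a bound on the error of the nominal delay, and $\nu$ the largest in-degree. Suppose that $\nu K\Delta\le\kappa<\kappa_*=2.760\ldots$, that degrees are bounded, and that the dead zone exceeds a constant independent of the network size and the delays. Then the expected total number of transports is at most a constant times the initial squared imbalance, for constant or i.i.d. random delays. The constant $\kappa_*$ is sharp on cyclic networks, where $\nu=1$. For every $\kappa>\kappa_*$ and every fixed dead zone, there are long constant delays with $K\Delta=\kappa$ for which one sufficiently overstocked process keeps a ring of $N$ processes active for a time exponential in $N$, with probability close to one. This happens even when the nominal delay exceeds the true one, a choice that had been conjectured to preserve stability.**

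## I. Introduction

In many large scale systems, a controller can only set the probability of a discrete action, such as a vehicle carrying one unit of material. Tsumura, Nguyen, Wakayama and Hara [1] call this probability control. For manufacturing networks with exactly known transportation delays, they designed a compensator and a storage function that does not increase in expectation. From a simulation, they conjectured that stability survives when the nominal delay is merely an upper bound of the true one. They also left random delays open.

The purpose of such a local design is a guarantee that does not deteriorate as the network grows. Two questions therefore arise: (i) how much delay error is compatible with such a guarantee? (ii) what does the stochastic network do when this limit is exceeded?

We find the exact limit over the class of all delays, for networks of in-degree one. Below it, a local disturbance causes a bounded expected number of transports. Above it, for suitable long delays, a local disturbance can cause exponentially many, and the mean square of the controller inputs grows to order $N$. The sign of the delay error does not matter. Hence the conjecture of [1] fails as a statement about stability uniform in the network size.

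Exact delay margins are known for linear consensus [2], [3], and the delay sensitivity of linear predictors is studied in [4]. For randomized load balancing with delay, [5] and [6] analyze fluid limits and their oscillations. Such results do not decide our problem, because the dead zone makes the balanced state absorbing even when the mean dynamics is unstable. Transitions from fast to exponentially slow absorption are known for activated random walk on a cycle [7], [8]. Those proofs use an abelian property that our signed, delayed system lacks.

Our stability proof uses a Zames–Falb multiplier [9]. The main new argument is the passage from linear instability to exponentially long survival without monotonicity. It builds on Chatterjee's perturbative coupling for anti-concentration [10] and on the contour method of oriented percolation [11].

Section II gives the model and the main results. Sections III and IV treat the two sides of the threshold. Section V discusses design, and Section VI concludes.

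## II. Manufacturing System and Main Results

### A. Dynamics of the stock levels

There are $N$ production processes (PPs), joined by directed links $e=(i\to j)$. Each PP has at most $\nu$ incoming links and at most $\bar\nu$ links in total. The column of the incidence matrix $B$ for $e$ has $-1$ at $i$ and $+1$ at $j$.

At time $t$, link $e$ dispatches $z_e(t)\in\{0,\pm1\}$, which arrives $d_e(t)\ge0$ steps later. A nonzero dispatch is called a *transport*. The integer delays are independent of each other and of the actuators' random choices. Their distribution may depend on the link but not on time. In particular, constant delays are allowed. Nothing is in transit at time $0$, and there are no external flows.

The input and output buffers $x^i=[x_I^i\;\;x_O^i]^T\in\mathbb R^2$ obey
$$x^i(t+1)=Ax^i(t)+\begin{bmatrix}\text{arrivals at } i\text{ at time }t\\-\text{dispatches from } i\text{ at time }t\end{bmatrix},\qquad A=\begin{bmatrix}1-h&h\\h&1-h\end{bmatrix},\tag{1}$$
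where $0<h<1$. Put $\rho=1-2h$.

### B. Delay compensator and probability control

Let $v^i(t)$ be the total dispatch toward PP $i$, and let $D_i\ge1$ be its nominal delay. Solving the recursions (40)–(41) of [1] gives the compensator
$$\begin{aligned}y_I^i(t)&=(A^{D_i+1}x^i(t))_I+\sum_{k=1}^{D_i}(A^k)_{11}v^i(t-k),\\ y_O^i(t)&=(Ax^i(t))_O+\sum_{k=1}^{D_i}(A^{D_i-k})_{21}v^i(t-k).\end{aligned}\tag{2}$$
Link $e=(i\to j)$ reads $y_e=y_O^i-y_I^j$. It outputs $z_e=\operatorname{sign}f_e(y_e)$ with probability $|f_e(y_e)|$, and $0$ otherwise. Given the past, the links act independently.

**Definition 1**: A *$(K,\delta)$-law* is an odd nondecreasing function $f$ with $|f(y)|\le\min(1,K|y|)$ that is zero for $|y|<\delta$ and nonzero for $|y|>\delta$.

The three controllers (33-a,b,c) of [1] are such laws. They have the form
$$f(y)=F(Ky)\,1\{|y|\ge\delta\},\tag{3}$$
where $F$ is odd, nondecreasing and 1-Lipschitz, with $|F|\le1$ and $F'(0)=1$.

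Let $s^i$ be $x_I^i+x_O^i$ plus the material in transit toward $i$. Let $R^i$ be $\sum_{k=1}^{D_i}v^i(t-k)$ minus that material. The diagonal and off-diagonal entries of $A^k$ are $(1\pm\rho^k)/2$, so
$$s(t+1)=s(t)+Bz(t),\qquad y=-\tfrac12B^T(s+R)+b.\tag{4}$$
Here $b_e=b_O^i-b_I^j$, with
$$\begin{aligned}2b_I^i&=\rho^{D_i+1}(x_I^i-x_O^i)+\sum_{k=1}^{D_i}\rho^kv^i(t-k),\\ 2b_O^i&=-\rho(x_I^i-x_O^i)-\sum_{k=1}^{D_i}\rho^{D_i-k}v^i(t-k).\end{aligned}$$
The difference $x_I^i-x_O^i$ has the stable pole $\rho$. Thus $b$ consists of a geometric transient and of filtered local dispatches and arrivals. The filters have $\ell^1$ norms bounded in terms of $h$ alone.

### C. Main results

Let $u_*=1.1655\ldots$ solve $\tan u=2u$ in $(0,\pi/2)$, and put
$$\kappa_*=\frac{2u_*}{\sin^2u_*}=2.760\ldots$$
The initial state is deterministic, and $\bar x$ is its mean buffer level.

**Theorem 2**: For each $\kappa<\kappa_*$ there are $\delta_0$ and $C$, depending only on $\kappa,h,\bar\nu$, with the following property. Let $\Delta\ge1$, and suppose $|d_e(t)-D_j|\le\Delta$ for every link $e$ into every PP $j$. Let all $f_e$ be $(K,\delta)$-laws with $\nu K\Delta\le\kappa$ and $\delta\ge\delta_0$. Then
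$$\mathbb E\sum_{t,e}|z_e(t)|+\sup_t\mathbb E\big(|s(t)-2\bar x\mathbf 1|^2+|y(t)|^2\big)\le C\,|x(0)-\bar x\mathbf 1|^2.\tag{5}$$
Almost surely, transportation stops and the two buffers of each PP converge to a common limit. The limits of linked PPs differ by at most $\delta$.

**Theorem 3**: Fix $\kappa>\kappa_*$, $h$, $F$, $\delta>0$ and $\eta\in(0,1)$. For every sufficiently large integer $a$, and for either choice $a'=a\pm1$, there are $c>0$ and $X_0,\Delta_0,N_0$ such that the following holds for all $X\ge X_0$ and all integers $\Delta\ge\Delta_0$, $N\ge N_0$.

Consider the directed ring of $N$ PPs with true delay $a\Delta$, nominal delay $a'\Delta$, and the law (3) with $K=\kappa/\Delta$. Start all buffers at one level, except that both buffers of one PP are higher by $X$. Then:

(i) with probability at least $1-\eta$, more than $e^{cN}$ transports occur after time $\Delta e^{cN}$;

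(ii) $\sup_t\mathbb E|y(t)|^2\ge cN$.

For this initial state, the right side of (5) is at most $2CX^2$ for every $N$.

## III. Dissipativity Below the Threshold

### A. Preliminary result

**Proposition 4**: For all $u\ne0$, $\ \sin^2u\,(u^{-2}+u_*^{-2})\le2\sin^2u_*/u_*^2$.

**Proof**: The left side is even, and for $u\ge\pi/2$ it is at most its value at $\pi/2$. On $(0,\pi/2)$, its logarithmic derivative is
$$2u\left[\frac1{u^2+u_*^2}-\frac{1-u\cot u}{u^2}\right].$$
The second fraction is a power series in $u^2$ with positive coefficients. So the bracket is decreasing, and it vanishes at $u_*$. ∎

### B. Proof of Theorem 2

Subtracting $\bar x$ from all buffers does not change $y$, so assume $\bar x=0$. Choose $\varepsilon>0$ with $(1+\varepsilon)^2\kappa/\kappa_*\le1-3\varepsilon$.

Signals are zero at negative times, and $\nabla g(t)=g(t)-g(t-1)$. Fix a horizon $T$, and write $\langle g,g'\rangle=\mathbb E\sum_{t\le T}g(t)^Tg'(t)$, with norm $\|\cdot\|$. Put
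$$f(t)=(f_e(y_e(t)))_e,\qquad g=Bf,\qquad Z=\mathbb E\sum_{t\le T,\,e}|z_e(t)|,\qquad Z_1=Z+|x(0)|^2.$$
Each of $\|f\|^2$, $\|z\|^2$ and $\|z-f\|^2$ is at most $Z$.

*Step 1: The supply rate.* Let $q=\Delta/(2u_*)$, $\ell=\varepsilon q$ and $\mathsf H=(1+\ell\nabla)^{-1}$. The kernel of $\mathsf H$ is a geometric probability distribution with squared $\ell^2$ norm $1/(2\ell+1)$. Define
$$\mathsf M=1+q\nabla\mathsf H=1+\varepsilon^{-1}(1-\mathsf H)=\mathsf H\big(1+(\ell+q)\nabla\big).$$
Let $\Phi(y)=\sum_e\int_0^{y_e}f_e$, which is convex and nonnegative. Convexity and Jensen's inequality give
$$\langle f,y-\mathsf Hy\rangle\ge\mathbb E\sum_{t\le T}\big[\Phi(y(t))-\Phi(\mathsf Hy(t))\big]\ge0.$$
Also $f_ey_e\ge f_e^2/K$ and $f_ey_e\ge\delta|f_e|$. By (4),
$$\frac{1-\varepsilon}K\|f\|^2+\varepsilon\delta Z\le\langle f,\mathsf My\rangle=-\tfrac12\langle g,s\rangle-\tfrac12\langle g,q\mathsf H\nabla s+\mathsf MR\rangle+\langle f,\mathsf Mb\rangle.\tag{6}$$
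Since $g$ is the conditional mean of $Bz$,
$$-\tfrac12\langle g,s\rangle=\tfrac14\big(|s(0)|^2-\mathbb E|s(T+1)|^2+\|Bz\|^2\big).\tag{7}$$

*Step 2: The noise.* A link $e$ into $j$ contributes $\sum_{r<t}z_e(r)k_{e,r}(t-r)$ to $R^j(t)$, where
$$k_{e,r}(l)=1\{1\le l\le D_j\}-1\{1\le l\le d_e(r)\}.$$
Up to sign, this is the indicator of an interval of at most $\Delta$ integers. Define $\bar R$ by replacing $z_e(r)k_{e,r}$ with $f_e(r)\mathbb Ek_{e,r}$. The differences between these terms are martingale differences in $r$. Therefore
$$\|R-\bar R\|^2\le\nu\Delta Z,\qquad \mathbb E|R(T)-\bar R(T)|^2\le\nu Z.\tag{8}$$
The same decomposition with the kernel $1\{l=d_e(r)\}$ bounds the squared norm of the arrivals by $CZ$. Hence $\|b\|^2\le CZ_1$.

Put $P=(1+(\ell+q-\frac12)\nabla)\bar R$. Then $q\mathsf H\nabla s+\mathsf MR=\mathsf H(qg+P)+\varrho$, where
$$\varrho=q\mathsf H(\nabla s-g)+\mathsf M(R-\bar R)+\tfrac12\mathsf H\nabla\bar R.$$
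We have
$$(\nabla s-g)(t)=s(0)1\{t=0\}+B(z-f)(t-1)-\nabla g(t).$$
By orthogonality of martingale differences, $q\mathsf H$ maps the first two terms to signals of squared norm at most $Cq^2Z_1/(2\ell+1)\le C\Delta Z_1$. The operators $q\mathsf H\nabla$ and $\mathsf M$ have norm at most $C$, and $\|\nabla\bar R\|\le C\|f\|$. Thus $\|\varrho\|^2\le C\Delta Z_1$. Since $K\Delta\le\kappa$, Young's inequality gives
$$\tfrac12|\langle g,\varrho\rangle|+|\langle f,\mathsf Mb\rangle|\le\varepsilon\|f\|^2/K+CZ_1.\tag{9}$$

*Step 3: The main term.* In this step, set $f=0$ after $T$ and take norms over all times. The frequency response of $\mathsf H^{-1}$ has real part at least 1, so $\langle g,\mathsf Hg\rangle\ge\|\mathsf H^*g\|^2$. Completing the square,
$$-\tfrac12\langle g,\mathsf H(qg+P)\rangle\le\|P\|^2/(8q).$$
For an interval kernel of length $m\le\Delta$, the filter defining $P$ has squared gain
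$$\sin^2\frac{m\omega}2\left[\cot^2\frac\omega2+4(\ell+q)^2\right]\le(1+\varepsilon)^2\Delta^2\sin^2u\,(u^{-2}+u_*^{-2}),$$
where $0<|\omega|\le\pi$ and $u=m\omega/2$. Averaging kernels does not increase the maximal gain. Proposition 4 now gives
$$\frac{\|P\|^2}{8q}\le(1+\varepsilon)^2\frac{\nu\Delta}{\kappa_*}\|f\|^2\le\frac{1-3\varepsilon}K\|f\|^2.$$

*Step 4: Conclusion.* Combining this with (6), (7) and (9),
$$\varepsilon\|f\|^2/K+\varepsilon\delta Z+\tfrac14\mathbb E|s(T+1)|^2\le C(Z+|x(0)|^2).$$
Take $\delta_0=(C+1)/\varepsilon$. Then $Z$, $\|f\|^2/K$ and $\mathbb E|s(T+1)|^2$ are $O(|x(0)|^2)$, uniformly in $T$. The bound on $\mathbb E|y(T)|^2$ follows from (4), (8), $\|b\|^2\le CZ_1$ and $\mathbb E|\bar R(T)|^2\le\nu\Delta\|f\|^2$. This proves (5).

There are almost surely finitely many transports, after which (1) equalizes the two buffers of each PP. Each $y_e$ converges to the difference of the two limits. Since $\sum_t|f_e(y_e(t))|<\infty$ almost surely, this difference is at most $\delta$ in absolute value. ∎

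## IV. Persistent Activity Above the Threshold

We combine two effects. Noise passes activity to neighboring links, though with a large loss of amplitude. Linear instability restores the amplitude at two well separated places. Together they produce a supercritical percolation of active regions.

Write $n=\Delta$, let link $i$ join PP $i$ to PP $i+1$, and let PP $0$ be overstocked. Put $U_i(t)=\sum_{t'<t}z_i(t')$. Then (4) becomes
$$y_i(t)=y_i(0)+(\mathcal LU)_i(t)+b_i(t),\tag{10}$$
where
$$2(\mathcal LU)_i(t)=(U_{i-1}-2U_i+U_{i+1})(t)+(U_{i-1}-U_i)(t-an)-(U_{i-1}-U_i)(t-a'n).$$
In the rescaled time $\tau=t/n$, we use the same symbol $\mathcal L$, with delays $a$ and $a'$.

Unless stated otherwise, $C$ and $c$ depend only on $h,F,\delta,\kappa,a$. No requirement that $n$ be large will depend on $N$. Along every trajectory,
$$|b_i|\le C,\qquad|y_i(t+1)-y_i(t)|\le C,\qquad|f(y)-f(y')|\le\frac\kappa n\big(|y-y'|+2\delta\big).\tag{11}$$

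### A. The mean dynamics

The characteristic function of $\dot U=\kappa\mathcal LU$ at spatial frequency $\theta$ is
$$\chi(p,\theta)=p+\frac\kappa2\Big[2-2\cos\theta+(1-e^{-\mathrm i\theta})(e^{-ap}-e^{-a'p})\Big].$$
Let $\lambda$ be the supremum of the real parts of its zeros over real $\theta$. On $\mathbb Z$, let $\Gamma$ solve $\Gamma_i(\tau)=1\{i=0\}+\kappa\int_0^\tau(\mathcal L\Gamma)_i$, with zero past. Put $G=\mathcal L\Gamma$.

**Proposition 5**: If $\kappa>\kappa_*$ and $a$ is large, then $0<\lambda<\infty$. Put $\varepsilon=\lambda/30$. There are $c_0,C_0>0$ and $0<\beta\le\varepsilon/C_0$ such that
$$|G_i(\tau)|\le Ce^{(\lambda+\varepsilon)\tau-2\beta|i|}.\tag{12}$$
Moreover, there are arbitrarily large $T$ with integers $\xi_\pm\in[-C_0T,C_0T]$ satisfying
$$\xi_+-\xi_-\ge c_0T,\qquad|G_{\xi_\pm}(T)|\ge e^{(\lambda-\varepsilon)T}.\tag{13}$$

**Proof**: Zeros with $\operatorname{Re}p\ge0$ satisfy $|p|\le4\kappa$, so $\lambda<\infty$. Choose $\theta$ with $1-\cos\theta=\sin^2u_*$. Near $p_0=2\mathrm iu_*$, the equation $\chi=0$ reads
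$$e^{-ap}=\Psi(p):=-\frac{2p/\kappa+2-2\cos\theta}{(1-e^{-\mathrm i\theta})(1-e^{\mp p})},\qquad|\Psi(p_0)|^2=\frac{1+\kappa_*^2/\kappa^2}2<1.$$
Let $\vartheta_a\in[0,2\pi)$ equal $2au_*$ modulo $2\pi$. For large $a$, the map $\zeta\mapsto-\mathrm i\vartheta_a-\log\Psi(p_0+\zeta/a)$ is a contraction of a fixed disc. Its fixed point has positive real part, and $p_0+\zeta/a$ is a zero of $\chi$. Thus $\lambda>0$.

Picard iteration gives $|G_i(\tau)|\le Ce^{C\tau-|i|}$. Choose $C_0$ so that $\sum_{|i|>C_0T}|G_i(T)|\le1$ for large $T$.

The spatial Fourier transform $\hat\Gamma(\tau,\theta)$ is entire in $\theta$. It solves a scalar retarded equation with characteristic function $\chi$. The solution operator of such an equation grows more slowly than $e^{\lambda'\tau}$ for every $\lambda'$ above the supremum of the real parts of its characteristic roots [12]. So, for each real $\theta$, its norm is below $e^{(\lambda+\varepsilon)\tau_0}$ at some $\tau_0>0$. This persists for nearby complex $\theta$. Compactness and the semigroup property give $|\hat\Gamma|\le Ce^{(\lambda+\varepsilon)\tau}$ on a strip $|\operatorname{Im}\theta|\le2\beta$. Shifting the inversion contour proves (12).

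Choose a real $\theta_1$ for which $\chi$ has a zero with real part above $\lambda-\varepsilon/4$. The Laplace transform of $\kappa\hat G$ is $p/\chi-1$, which has a pole there. Hence $|\hat G(T,\theta_1)|\ge e^{(\lambda-\varepsilon/4)T}$ for arbitrarily large $T$. On a small fixed arc around $\theta=0$, the coefficients of the equation are small, so Gronwall's inequality gives $|\hat G(T,\theta)|\le Ce^{\lambda T/2}$.

The indices with $|G_i(T)|<e^{(\lambda-\varepsilon)T}$ contribute at most $CTe^{(\lambda-\varepsilon)T}$ to $\hat G$. Suppose the remaining indices lie in an interval of length $c_0T$. By Lagrange interpolation at equally spaced points, a polynomial of degree $k$ is bounded on the unit circle by $C^k$ times its maximum on the fixed arc. This gives
$$|\hat G(T,\theta_1)|\le C^{c_0T+1}Te^{(\lambda-\varepsilon)T},$$
a contradiction for small $c_0$ and large $T$. ∎

### B. A coupling estimate

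For a small $\sigma>0$, divide time into consecutive intervals $I_k$ of $\lfloor\sigma n\rfloor$ steps. A *cell* $(i,k)$ is link $i$ during $I_k$. With $\psi(u)=\max(0,\min(u,\frac12-u))$, define
$$\Lambda(i,k)=\sum_{t\in I_k}|f(y_i(t))|,\qquad\Lambda^\pm(i,k)=\sum_{t\in I_k}\psi(\pm f(y_i(t))).$$
Then $\Lambda^++\Lambda^-\le\Lambda$, with equality if $|f|\le1/4$ throughout the cell.

Condition on an arbitrary past up to the start of an interval. Relabel that interval as $I_0$, starting at time $0$. Fix distinct *source* links $i_1,\dots,i_m$, a sign $\varsigma$, an integer $J$ and a number $\mu\ge1$. Put $M=(J\mu)^2$.

For $r\in\{1,\dots,J\}^m$, define a *tilted process* by adding
$$\varsigma\,\frac{r_j\mu}M\,[g_j(t+1)-g_j(t)],\qquad g_j(t)=\min\Big\{M,\sum_{t'\in I_0,\ t'<t}\psi(\varsigma f(y_{i_j}(t')))\Big\},$$
to the conditional mean of $z_{i_j}(t)$. Here $g_j$ is computed along the tilted process itself. Write $\tilde f_i$ for the resulting mean of $z_i$. Couple all these processes by setting $z_i(t)=1\{u<\tilde f_i\}-1\{u>1+\tilde f_i\}$, with one common uniform variable $u$ for each $(i,t)$.

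Compare the processes for $r$ and $r'$, marking the second by primes. Put
$$V_i=U_i-U_i',\qquad\Pi_i(t)=\sum_{t'<t}|\tilde f_i-\tilde f_i'|,\qquad W_i(t)=V_i(t)-\sum_{t'<t}(\tilde f_i-\tilde f_i').$$
Link $i$ *spoils* source $j$ if, at some time,
$$|W_i(t)|>J(1+|i-i_j|)^2+\Pi_i(t)^{2/3},$$
where distance is measured on the ring.

**Proposition 6**: Let $J$ exceed a suitable absolute constant, and let $E_1,\dots,E_m$ be events on a finite time horizon. Suppose that, whenever $r_j\ne r_j'$ and both tilted trajectories lie in $E_j$, source $j$ is spoiled. Then the original process satisfies
$$\mathbb P(E_1\cap\dots\cap E_m)\le(4J^{-1/8})^m.$$

**Proof**: Given the past, $z_i-z_i'$ has a fixed sign and absolute value at most 2. Hence $\exp(\theta W_i-2\theta^2\Pi_i)$ is a supermartingale for $|\theta|\le1/2$. Mix these over $\theta=\pm2^{-l}$, $l\ge1$, with weights $2^{-l-1}$.

Suppose $|W_i|=w\ge\max(1,\Pi_i^{2/3})$. The term of the appropriate sign with $|\theta|\sqrt w\in(1/8,1/4]$ shows that the mixture is at least $ce^{\sqrt w/20}$. By conditional independence, products of stopped mixtures over different links are supermartingales. So $H_i=\sup_t(|W_i|-\Pi_i^{2/3})$ satisfies
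$$\mathbb P(H_i>h_i\text{ for all }i\in\mathcal I)\le\prod_{i\in\mathcal I}Ce^{-\sqrt{h_i}/20}$$
for every set $\mathcal I$ of links and all $h_i\ge1$.

Consider any $m'$ sources. Let $l_i$ be the number of them spoiled by link $i$, and let $\pi_i$ be its distance to the nearest one. If $l_i\ge1$, some spoiled source is at distance at least $\max(\pi_i,(l_i-1)/2)$. Thus $\sqrt{H_i}>\sqrt J(\pi_i+l_i)/3$, and
$$\mathbb E\,e^{\sqrt J\sum_il_i/120}\le\prod_i\Big(1+C\sum_{l\ge1}e^{-\sqrt J(\pi_i/60+l/120)}\Big)\le e^{Cm'}.$$
For large $J$, all $m'$ sources are therefore spoiled with probability at most $J^{-m'}$.

Let $E=\bigcap E_j$. The proportion of pairs $(r,r')$ that agree in at least $m/2$ coordinates is at most $2^mJ^{-m/2}$. For any other pair, both trajectories lie in $E$ with probability at most $J^{-m/2}$. Writing $\mathbb P^r$ for the tilted law, Jensen's inequality gives
$$\big(\operatorname{avg}_r\mathbb P^r(E)\big)^2\le3^mJ^{-m/2}.$$

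Finally, one tilted step changes a firing probability $p$ to $p'=p+\alpha g\le1/2$. Here $\alpha\le M^{-1/2}$, and $g\le p$ is the increment of $g_j$. The conditional second moment of its likelihood ratio is
$$1+\frac{(\alpha g)^2}{p'(1-p')}\le e^{2g/M}.$$
The increments at each source sum to at most $M$. Hence $\mathbb E^r(d\mathbb P/d\mathbb P^r)^2\le e^{2m}$, and Cauchy–Schwarz gives $\mathbb P(E)^2\le e^{2m}\mathbb P^r(E)$. The claim follows because $3^{1/4}e<4$. ∎

We record the deterministic estimates needed to apply this proposition. Let the sources be at least $S$ apart. Place an unspoiled source with $r_j\ne r_j'$ at link $0$, and put $\mu_0=|r_j-r_j'|\mu\in[\mu,J\mu]$. Then
$$V_i(t)=\sum_{t'<t}[f(y_i)-f(y_i')]+\varphi_i(t)+W_i(t),\tag{14}$$
where $\varphi_i$ is the accumulated difference of the tilts. It vanishes away from the sources, is bounded by $J\mu$, and has total variation at most $2J\mu$. If both processes have $\Lambda^\varsigma(0,0)\ge M$, then $|\varphi_0|=\mu_0$ after $I_0$.

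Define
$$P_i(t)=\sum_{t'<t}|f(y_i)-f(y_i')|,\qquad v_i(t)=1+\max_{t'\le t}|V_i(t')|,\qquad v_i^*=\max_{|i'-i|\le1}v_{i'}.$$
By (11), the Lipschitz property of $\psi$, and the definition of spoiling,
$$P_i(t)\le\frac Cn\sum_{t'<t}v_i^*(t'),\quad|\varphi_0|\le\mu_0+P_0,\quad|W_i|\le J(1+|i|)^2+(P_i+2J\mu)^{2/3}.\tag{15}$$
Thus $v_i\le\gamma_i+3P_i$, where
$$\gamma_i=\mu_01\{i=0\}+J\mu1\{|i|\ge S\}+J(1+|i|)^2+(2J\mu)^{2/3}+2.$$
Iteration yields
$$v_i(t)\le\sum_{l\ge0}\frac{(Ct/n)^l}{l!}\max_{|i'-i|\le l}\gamma_{i'}.\tag{16}$$
Also, since $F'(0)=1$, for fixed $Y\ge2\delta$ and large $n$,
$$|y_i-y_i'|\ge Y\text{ throughout }I_k\quad\Longrightarrow\quad\Lambda(i,k)+\Lambda'(i,k)\ge\kappa\sigma Y/4.\tag{17}$$

### C. Spreading by noise

**Proposition 7**: Let $\sigma$ be small, $S$ a large integer, and $M'\ge1$. There is $M$ such that the following holds for large $n$. Fix a sign $\varsigma$, an offset $o\in\{-1,0,1\}$, and $m$ sources at least $S$ apart. Given any past, the probability that
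$$\Lambda^\varsigma(i_j,0)\ge M\quad\text{and}\quad\Lambda(i_j+o,1)<2M'\qquad\text{for all }j$$
is at most $\big(4((S-3)!)^{-1/8}\big)^m$.

**Proof**: Take $J=(S-3)!$ and $M=(J\mu)^2$, with $\mu$ large. Suppose both tilted processes satisfy the event at an unspoiled source $0$ with $r_j\ne r_j'$.

For $t\le2\sigma n$ and $|i|\le2$, (16) gives
$$v_i\le C\mu_0+\frac{CJ\mu}{(S-2)!}+o(\mu)\le C\mu_0,$$
where $o(\mu)$ refers to $\mu\to\infty$ with $S$ fixed. By (14) and (15), throughout $I_1$,
$$|V_0|=\mu_0+O(\sigma\mu_0)+o(\mu),\qquad V_{\pm1}=O(\sigma\mu_0)+o(\mu).$$
The delayed terms of $\mathcal LV$ are still zero. For small $\sigma$ and large $\mu$, (10) gives $|y_i-y_i'|\ge\mu/4$ on $I_1$ for $i=-1,0,1$. By (17), the two intensities at the offset link sum to at least $\kappa\sigma\mu/16>4M'$, a contradiction. So Proposition 6 applies. ∎

### D. Amplification by instability

Fix a large $J$. For $T$ as in Proposition 5, set
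$$k_1=\lceil Te^{5\varepsilon T}\rceil,\quad\sigma=T/k_1,\quad\mu=e^{\lambda T/2},\quad M=(J\mu)^2,\quad L=\lceil C_1T\rceil.$$
The constant $C_1\ge C_0+1$ is chosen below, independently of $J$ and $T$. Let $M_0,\dots,M_{k_1}$ be any thresholds independent of $n$, with $M_{k_1}=M$. Call a cell $(i,k)$ *calm* if $\Lambda(i,k)<2M_k$.

There is $C'$, independent of $n$ and $N$, such that for large $n$,
$$(\Lambda^++\Lambda^-)(i,k)<2M_k\quad\Longrightarrow\quad|y_i(t)|\notin\Big[C'\sqrt n,\ \frac n{8\kappa}\Big]\text{ for all }t\in I_k.\tag{18}$$
Indeed, suppose $|y_i|=Y$ lies in this range. By (11), $|y_i|\in[Y/2,2Y]$ for at least $c\min(Y,\sigma n)$ steps of the cell. Each such step contributes at least $cY/n$ to $\Lambda^++\Lambda^-$, which is too much when $C'$ and $n$ are large.

Call values below the range in (18) *low*, and values above it *high*. One step cannot cross the range. A cell that is high throughout has $\Lambda\ge c\sigma n$. Consequently, a cell satisfying the hypothesis of (18) is calm if and only if it is low throughout.

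The *growth failure* at source $i$, for a sign $\varsigma$ and $\xi\in\{\xi_-,\xi_+\}$, is the event that:

- $\Lambda^\varsigma(i,0)\ge M$;
- the cell $(i+\xi,k_1)$ is calm;
- all cells $(i',k)$ with $|i'-i|\le L$ and $0\le k\le k_1-2L$ are calm.

**Proposition 8**: Let $T$ be large in terms of $J$, let $N>8L$, and let $n$ be large. Fix $\varsigma$ and $\xi$. Given any past, growth failures occur at $m$ given sources more than $L$ apart with probability at most $(4J^{-1/8})^m$.

**Proof**: Suppose both tilted processes have a growth failure at an unspoiled source $0$ with $r_j\ne r_j'$. Extend $V$ periodically to $\mathbb Z$, and regard all signals as step functions of $\tau=t/n$, up to the end of $I_{k_1}$. Define $\zeta$ by
$$V_i(\tau)=\kappa\int_0^\tau(\mathcal LV)_i+\varphi_0(\tau)1\{i=0\}+\zeta_i(\tau).\tag{19}$$

For $|i|>L$, (16) gives $|\zeta_i|\le CJ\mu e^{CT}(1+|i|)^2$. We choose $C_1$ so that $e^{-\beta|i|}|\zeta_i|\le1$ there for large $T$.

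Now let $|i|\le L$. Values on calm cells are low, so there
$$|f(y)-\kappa y/n|\le\kappa\delta/n+o(1)|f(y)|\qquad(n\to\infty).$$
The total intensity of these cells is bounded independently of $n$. Their linearization errors, including those from $b$, therefore sum to at most $CT$. The last $2L$ cells and the rounding of time contribute at most $CL\sigma v_i^*$. By (14) and (15),
$$|\zeta_i|\le CT+CT\sigma v_i^*+J(1+|i|)^2+(P_i+2J\mu)^{2/3}.$$

In the rest of this proof, constants may depend on $J$. Use the norm $\|V\|_*=\sup_{i,\tau}e^{-\beta|i|-(\lambda+2\varepsilon)\tau}|V_i(\tau)|$, which is finite. We have shown that
$$\|\zeta\|_*\le C\big(T+T\sigma\|V\|_*+(\|V\|_*+\mu)^{2/3}\big).$$
The solution of (19) is obtained from its forcing term by the map $g\mapsto g+\kappa G*g$, with convolution in space and time. By (12), this map is bounded in $\|\cdot\|_*$. So $\|V\|_*\le C(\mu+\|\zeta\|_*)$. Since $\sigma\le e^{-5\varepsilon T}=\mu^{-1/3}$, it follows for large $T$ that
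$$\|V\|_*\le C\mu,\qquad\|\zeta\|_*\le CT\mu e^{-5\varepsilon T}.$$
As $\beta|\xi|\le\varepsilon T$, throughout $I_{k_1}$ we get
$$y_\xi-y_\xi'=\int G_\xi(\tau-\tau')\,d\varphi_0(\tau')+O\big(T\mu e^{(\lambda-2\varepsilon)T}\big).$$
In the integral, $|\tau-\tau'-T|\le2\sigma$. Near $T$ we have $\dot G=\kappa\mathcal LG$, so (12) shows that the integral equals $\pm\mu_0G_\xi(T)+O(\sigma\mu e^{(\lambda+\varepsilon)T})$. By (13), $|y_\xi-y_\xi'|\ge\frac12\mu e^{(\lambda-\varepsilon)T}$. Now (17) gives
$$\Lambda(\xi,k_1)+\Lambda'(\xi,k_1)\ge ce^{13\lambda T/10}>4J^2e^{\lambda T}=4M.$$
This contradicts calmness, so Proposition 6 applies. ∎

### E. Active blocks

Return to the original numbering of the intervals. The *block* at position $i$ and level $l$ consists of the cells $(i,lk_1)$ and $(i+1,lk_1)$. It is *active* if one of them has $\Lambda\ge2M$. Its *children* are the blocks at positions $i+\xi_\pm$ and level $l+1$. A block is *bad* if it is active and has an inactive child.

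**Proposition 9**: For every $\eta_1>0$, one can choose $J$, then an arbitrarily large $T$, and then the thresholds, so that the following holds for large $n$ and $N$. Take $m$ blocks of one level, with positions at least $c_0T$ apart. Given any past before that level, they are all bad with probability at most $\eta_1^m$.

**Proof**: Consider a bad block, relabeled to position and level $0$. We claim that one of the following occurs.

(a) There is a growth failure at source $0$ or $1$. This has eight variants.

(b) For some $|i|\le3L$, $0\le k<k_1$ and sign $\varsigma$, we have $\Lambda^\varsigma(i,k)\ge M_k$, while a cell $(i',k+1)$ with $|i'-i|\le1$ is calm.

(c) For some $|i|\le3L$ and $t\le nT$, we have $\big|\sum_{0\le t'<t}(z_i-f(y_i))\big|>n$.

Suppose (b) and (c) fail, and let the child at $\xi$ be inactive. Its two cells are calm. Since (b) fails, (18) applies to the three cells immediately preceding any calm cell in the region used below. A reading cannot jump between low and high. Going backward in time, links $\xi$ and $\xi+1$ are therefore calm for all $0\le k\le k_1$.

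Next suppose that links $i-1$ and $i$ are calm for all $k\le k'$, where $k'>k_1-2L$. Before the start $t_1$ of $I_{k'}$, link $i+1$ is either low throughout, or high throughout with a fixed sign. Note that $nT/2\le t_1\le nT$.

In the high case, the failure of (c) shows that $U_{i+1}$ changes by at least $F(1/8)nT/2-n$ over $[0,t_1]$. Meanwhile $U_{i-1}$ and $U_i$ change by at most $2n$. The delayed part of $(\mathcal LU)_i$ is always at most $n$ in absolute value. For large $T$, (10) then forces $y_i$ to change by more than $n$, although it is low at both ends. So link $i+1$ is calm for all $k\le k'-1$.

The same argument works to the left. Thus all links within $2L$ of $\xi$ are calm for $k\le k_1-2L$. These include all links within $L$ of $0$ or $1$. The active cell is low, so it has $\Lambda^++\Lambda^-=\Lambda\ge2M$. This gives (a) and proves the claim.

Let $Q$ be the total number of variants of (b) and (c). It depends on $T$ but not on the thresholds. For a large integer $S$, define $M_k$ from $M_{k+1}$ by Proposition 7, for $k=k_1-1,\dots,0$.

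Among $m$ bad blocks, either $m/16$ share a variant of (a), or $m/(2Q)$ share another variant. In the first case, a fixed fraction of them are more than $L$ apart, and this fraction depends only on $C_1/c_0$. For a variant of (b), a fraction at least $1/(2S)$ are $S$ apart. A variant of (c) occurs at $m'$ distinct links with probability at most $(2e^{-n/(2T)})^{m'}$. This follows by multiplying the stopped supermartingales in Azuma's inequality.

Summing over subsets of the blocks, the required probability is at most
$$2^m\Big[8(4J^{-1/8})^{cm}+Q\big(4((S-3)!)^{-1/8}\big)^{m/(4QS)}+Q\big(2e^{-n/(2T)}\big)^{m/(2Q)}\Big].$$
Here $c$ is independent of $J$ and $T$, and $((S-3)!)^{1/S}\to\infty$. Choosing $J$, $T$, $S$ and $n$ in this order makes the expression at most $\eta_1^m$ for every $m\ge1$. ∎

### F. Proof of Theorem 3

Apply Proposition 9 with $\eta_1^{1/16}=\eta/32$.

*The first block.* Let $Z(t)$ count the transports before $t$. We have $y_0(0)=X$, $\sum_i|y_i(0)|=2X$, and $\sum_i|y_i(t)-y_i(0)|\le CZ(t)$. Therefore
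$$\mathbb EZ(t+1)\le\mathbb EZ(t)+\frac\kappa n\big(2X+C\,\mathbb EZ(t)\big),$$
which gives $\mathbb EZ(\lfloor\sigma n\rfloor)\le C\sigma X$. By Markov's inequality, $y_0\ge X/2$ throughout $I_0$ with probability at least $1-C\sigma$. Take $T$ so large that $C\sigma\le\eta/4$, and then take $X_0$ and $n$ large. The block at position and level $0$ is then active with probability at least $1-\eta/4$.

*Percolation.* Associate $(u_1,u_2)\in\mathbb Z_+^2$ with the block at position $u_1\xi_-+u_2\xi_+$ modulo $N$ and level $u_1+u_2$. Let $\mathcal C$ be the set of vertices reached from the origin by upward and rightward steps that start at vertices which are not bad. If the origin is active, then all of $\mathcal C$ is active. Put
$$w=\lfloor N/(8C_0T)\rfloor,\qquad\bar l=2^{\lfloor w/2\rfloor}.$$
We bound the probability that, for some $l\le\bar l$, the set $\mathcal C$ has at most $l/4$ vertices at level $l$.

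Take the first such $l$, and place unit squares at the vertices of $\mathcal C$ of level at most $l$. Their outer boundary is a lattice circuit through $(-\frac12,-\frac12)$. Its length $\ell$ is at least $2l$, since $\mathcal C$ reaches level $l-1$. Half of its edges are top or right sides of squares. Each such square is bad or has level $l$, and those of level $l$ account for at most $\ell/4$ edges. Mark the other top and right sides. There are at least $\ell/4$ marked edges, and each bad square has at most two.

Along any path of at most $w$ edges, the adjacent squares of one level correspond to blocks within half of the ring, at least $c_0T$ apart. Badness at one level is determined before the level two steps later begins. We may therefore keep the more frequent parity of levels and apply Proposition 9 successively. Any $m$ prescribed squares along such a path are all bad with probability at most $\eta_1^{m/2}$.

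There are at most $8^\ell$ marked paths of length $\ell$ from a given point. If $\ell>w$, some $w$ consecutive edges of the circuit contain at least $w/4$ marks. The probability in question is thus at most
$$\sum_{\ell\ge4}8^\ell\eta_1^{\ell/16}+C\bar l^{\,2}8^w\eta_1^{w/16}\le\frac\eta4+C2^{-w}.$$
For large $N$, with probability at least $1-3\eta/4$, the origin is active and $\mathcal C$ has more than $l/4$ vertices at every level $l\le\bar l$.

*Conclusion.* On this event, the levels from $\bar l/2$ to $\bar l$ contribute total intensity at least $M\bar l\ge4\bar l$, all after time $n\bar l$. Counting from that time, $\exp(\frac12\,\text{intensity}-\text{number of transports})$ is a supermartingale. So the probability that this intensity is reached with at most $\bar l$ transports is at most $e^{-\bar l}$. Since $\bar l\ge e^{cN}$, with $c>0$ now depending on $T$, part (i) follows.

On the same event, level $w$ has more than $w/4$ disjoint active blocks. In a cell with $\Lambda\ge2M$, the time average of $|y_i|$ is at least $2M/(\kappa\sigma)\ge1$. Hence the average of $|y(t)|^2$ over $I_{wk_1}$ is at least $w/4$. Taking expectations proves (ii). ∎

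## V. Design Procedure and Discussion

Theorem 2 gives the following design when the delays into each PP, constant or i.i.d., lie in a known interval.

**Procedure 1 (with uncertain transportation delay)**

Step 1: Set each nominal delay to an integer nearest the midpoint of its interval. Let $\Delta\ge1$ bound the resulting errors.

Step 2: Fix $\kappa<\kappa_*$, and use $(K,\delta)$-laws with $K\le\kappa/(\nu\Delta)$ and $\delta\ge\delta_0$.

Up to rounding, the midpoint certifies twice the gain that the upper endpoint does. The dead zone need not grow with the delay, its uncertainty, or $N$.

For $\delta\ge3$, the systems in Theorem 3 satisfy Procedure 2 of [1] for their nominal delay. With $a'=a+1$, that delay exceeds the true one. The vector $y$ is a linear function of the augmented error state of [1], with norm bounded independently of $N$. By Theorem 3(ii), no storage function comparable to the squared norm of that state, uniformly in $N$, can then have nonincreasing expectation.

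The simulation that suggested the conjecture has $K=1.5/\pi$ and $\Delta\le4$. So $K\Delta\le1.91$, on the stable side of the threshold. This does not certify that experiment, which has external flows and a dead zone that we have not compared with $\delta_0$.

The scope of Theorem 3 should also be noted. It concerns long delays, and its proof gives very large values of $\Delta_0$. It does not assert that a finite ring remains active forever.

## VI. Conclusions

For compensated probability control of closed networks with bounded degree, the condition $\nu K\Delta\le\kappa<\kappa_*$ and a sufficiently wide fixed dead zone give stability uniformly in the network size and the delays. On rings, no larger constant works with any fixed dead zone. Above $\kappa_*$, suitable long delays let one local disturbance persist for an exponentially long time, whether the delay is overestimated or underestimated. The critical case $K\Delta=\kappa_*$, the exact threshold for $\nu>1$, and networks with external throughput remain open.
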